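# Generalized bicycle wheel inequalities over random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic value of the maximum cut bound given by the cycle and generalized bicycle wheel inequalities on a random graph with edge probability $n^{-\gamma}$, for every $0\le\gamma<1$ outside an explicit discrete set. Outside this set, the generalized inequalities improve the leading term of the cycle bound exactly when $\gamma<3/8$, $1/2<\gamma<3/5$ or $3/4<\gamma<19/25$.

*Keywords:* Maximum cut; Bicycle wheel inequality; Random graph

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Its *cut polytope* $P_G^C\subseteq\mathbb R^E$ is the convex hull of the incidence vectors of its cuts. Maximizing $\sum(z_e:e\in E)$ subject to inequalities valid for $P_G^C$ gives an upper bound on the size of a cut. Barahona and Mahjoub [2] studied the cycle and bicycle wheel inequalities, and Gerards [4] showed how to separate the latter. Cheng [3] extended the algorithm to the *generalized* bicycle wheel inequalities, in which the edges of the wheel become walks that may intersect. On random graphs with at most 40 vertices, he observed a gain that depends on the density. We ask for which densities the gain survives as $n\to\infty$, and how large it is.

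Let $U_{\rm cyc}$ be the bound given by $0\le z\le1$ and the cycle inequalities. Let $U_{\rm bw}$ and $U_{\rm gen}$ be obtained by adding the bicycle wheel and the generalized bicycle wheel inequalities, respectively. Let $U_{\rm sw}$ be obtained when the wheel may also be switched before it is subdivided. Table 1 gives the limits of these bounds, divided by $m$, for edge probability $n^{-\gamma+o(1)}$. The maximum cut itself has $(1/2+o(1))m$ edges.

**Table 1.** Limits in probability.

| $\gamma$ | $U_{\rm cyc}/m$ | $U_{\rm bw}/m$ | $U_{\rm gen}/m$ | $U_{\rm sw}/m$ |
|---|---|---|---|---|
| $[0,1/3)$ | 2/3 | 3/5 | 3/5 | 3/5 |
| $(1/3,7/19)$ | 2/3 | 2/3 | 33/50 | 33/50 |
| $(7/19,3/8)$ | 2/3 | 2/3 | 333/500 | 333/500 |
| $(3/8,1/2)$ | 2/3 | 2/3 | 2/3 | 2/3 |
| $(1/2,3/5)$ | 4/5 | 4/5 | 7/9 | 10/13 |
| $(3/5,9/14)$ | 4/5 | 4/5 | 4/5 | 7/9 |
| $(9/14,3/4)$ | 4/5 | 4/5 | 4/5 | 4/5 |
| $(3/4,19/25)$ | 6/7 | 6/7 | 11/13 | 11/13 |
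| $(19/25,5/6)$ | 6/7 | 6/7 | 6/7 | 6/7 |
| $(\frac{\ell-4}{\ell-3},\frac{\ell-2}{\ell-1})$, $\ell\ge9$ odd | $1-1/\ell$ | $1-1/\ell$ | $1-1/\ell$ | $1-1/\ell$ |

Thus the gain from the generalized inequalities disappears and returns twice. Beyond $\gamma=1/3$ it is due entirely to subdivision.

The closest earlier results are those of Poljak and Tuza [6] and of Avis and Umemoto [1]. The former showed that $U_{\rm cyc}$ is asymptotically $4/3$ times the maximum cut for dense random graphs, and twice the maximum cut for suitable sparse ones. The latter obtained the ratio $1+1/k$ for the $k$-gonal inequalities on dense random graphs, and a lower bound for sparse ones. The first row of Table 1 follows from the ideas of these papers, and the upper bound on $U_{\rm cyc}$ is folklore (see [5]). To our knowledge, the last two columns are new for $\gamma>1/3$.

The main difficulty is that intersecting walks might let a wheel fit into a graph too sparse to contain its subdivision. Section 3 gives a structural result, valid for all graphs, that controls this. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

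## 2. Preliminaries

Given $0\le z\le 1$, put $w_e=1-z_e$. Let $G^\pm$ be obtained from $G$ by replacing each edge $e$ with a *positive* copy of cost $w_e$ and a *negative* copy of cost $z_e$. Our walks are in $G^\pm$. A *step* is one traversal of an edge, and a walk is *odd* or *even* according to its number of positive steps. The cycle inequalities hold if and only if every odd closed walk costs at least 1. Together with $0\le z\le1$, we call them the *basic* inequalities.

**Proposition 2.1** (Barahona and Mahjoub [2]). *If $G$ has no $K_5$ minor, then the basic inequalities describe $P_G^C$.*

For odd $q\ge3$, the bicycle wheel $W_q$ consists of a *rim* cycle $v_1\cdots v_q$, a *hub edge* $ab$, and the *spokes* $av_i$ and $bv_i$. It has $3q+1$ edges, its degrees are even, and it is 4-edge-connected. In $W_3=K_5$ any edge may serve as the hub edge.

A *configuration of size $q$* consists of a map $\varphi:V(W_q)\to V$, signs $\sigma:V(W_q)\to\{\pm1\}$, and for each edge $xy$ a walk from $\varphi(x)$ to $\varphi(y)$ that is odd if and only if $\sigma(x)=\sigma(y)$. Its inequality is

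$$\text{total cost of the walks}\ \ge\ q+1. \tag{1}$$

The configuration is *unswitched* if $\sigma$ is constant. Unswitched configurations give the generalized bicycle wheel inequalities of [3], and copies of $W_q$ give the ordinary ones. The bound $U_{\rm sw}$ uses all configurations, so $U_{\rm sw}\le U_{\rm gen}\le U_{\rm bw}\le U_{\rm cyc}$. We use two simple facts.

* **(F1)** The edges with even walks form a cut of $W_q$. Hence the total number of positive steps is even.
* **(F2)** Every odd cycle of $W_q$ gives an odd closed walk. The $2q$ *side triangles* $av_iv_{i+1}$ and $bv_iv_{i+1}$ cover each edge other than $ab$ twice. So the basic inequalities imply that the total cost is at least $q$.

In Sections 4 and 5, $G=G(n,p)$ with $p=n^{-\gamma+o(1)}$, and "whp" means with probability tending to 1. We put $L=1/(1-\gamma)$ and let $\ell$ be the odd integer with $\ell-3<L<\ell-1$.

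For a graph $J$, let $v(J)$ and $e(J)$ count its vertices and edges, and let $c(J)$ count the edges outside a maximal forest. Put $f(J)=v(J)-\gamma e(J)$. For connected $J$,

$$f(J)-(2-\gamma)=(1-\gamma)\bigl(e(J)-Lc(J)-1\bigr). \tag{2}$$

A fixed graph $J$ has at most $n^{f(J)+o(1)}$ copies in expectation, while whp $m=n^{2-\gamma+o(1)}$. So whp only $o(m)$ edges lie in copies of $J$ if $f(J)<2-\gamma$, and there is no copy if $f(J)<0$.

Call an edge $e$ of a graph $F$ *safe* if $f(J)>2-\gamma$ for every subgraph $J$ that contains $e$ and has at least three vertices.

**Proposition 2.2** (Spencer [8]; see also [7, Theorem 7]). *Let $e$ be a safe edge of a fixed graph $F$. Then whp, uniformly over the edges $g$ of $G$, there are $(2+o(1))n^{v(F)-2}p^{e(F)-1}$ embeddings of $F$ in $G$ that map $e$ onto $g$.*

## 3. Bicycle inequalities with intersecting walks

In this section $G$ is arbitrary. Call a configuration *reduced* if

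* **(R1)** every walk has at least one step;
* **(R2)** the pairs $(\varphi(x),\sigma(x))$ are distinct;
* **(R3)** no cycle of $W_q$ has all its walks inside one forest of $G^\pm$.

Suppose $z$ satisfies the basic inequalities, and let $q$ be the least size of a configuration that violates (1). We show that every violated configuration of this size is reduced.

We work in the double cover with vertex-set $V\times\{\pm1\}$, where positive steps change the sign and negative steps keep it. Write $-x$ for the vertex opposite to $x$, and identify each vertex $x$ of $W_q$ with $(\varphi(x),\sigma(x))$. The walk of $xy$ then runs from $x$ to $-y$, or equivalently from $-x$ to $y$. Every walk between opposite vertices costs at least 1.

It is convenient to allow size 1, where the rim is a loop. Such a configuration consists of two odd closed walks, so it is not violated.

Consider a rim arc from $v_i$ to $v_j$ with $2s$ edges. Taking a side triangle on each of its edges, with $a$ and $b$ alternately, shows that

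$$\text{the arc, the spokes at its inner vertices, } av_i \text{ and } bv_j \text{ together cost at least } 2s. \tag{3}$$

*Step 1.* Apply (3) to an arc with $q-1$ edges. The four remaining walks form a closed walk

$$a\to-v_i\to v_{i+1}\to-b\to a\qquad\text{or}\qquad b\to-v_i\to v_{i+1}\to-a\to b.$$

Each of these must cost less than 2, so neither visits two opposite vertices. Every edge of $W_q$ occurs in such a closed walk, so adjacent vertices of $W_q$ have distinct images in the cover. Moreover, *the hub walk from $a$ to $-b$ avoids $-v_i$*, since otherwise the second closed walk would visit both $v_i$ and $-v_i$.

*Step 2.* We claim that *for $i\ne j$, the walk from $a$ to $-v_j$ avoids $-v_i$.* Suppose not. One of the two rim arcs between $v_i$ and $v_j$ has even length $2s$. Delete the walks listed in (3), and cut the walk of $av_j$ at $-v_i$. Use the first piece as a new walk for $av_i$. Use the second piece to extend the remaining rim walk at $v_j$, so that it ends at $v_i$. The result is a violated configuration of size $q-2s$, a contradiction. In particular $v_i\ne v_j$ in the cover, and (R2) follows.

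*Step 3.* An empty walk for $xy$ means that $x=-y$. For a spoke this is excluded by Step 1 and the symmetry between $a$ and $b$. If $a=-b$, then the two spokes at each rim vertex cost at least 1, and so does the rim. Then (1) holds. If $v_i=-v_{i+1}$, then the four spokes at these vertices cost at least 2. Deleting them and concatenating three rim walks gives a violated configuration of size $q-2$. This proves (R1).

*Step 4.* Suppose that some violated configuration of size $q$ has a cycle $C$ whose walks lie in a forest. Choose the configuration and $C$ so that these walks have as few steps as possible. They form a closed walk in a tree, which lifts to a tree of the cover.

This closed walk does not reverse direction inside the walk of an edge, since two steps could then be deleted. Nor does it reverse at a rim vertex. Otherwise two of the four walks at that vertex begin with the same step. Moving the vertex along this step shortens these two walks and lengthens the other two, which keeps the cost and saves two steps on $C$.

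A nonempty closed walk in a tree reverses at least twice. Hence $C$ contains $a$ and $b$, and its two $a$–$b$ paths trace the same path of the tree. If one of them is the hub edge, then the hub walk visits some $-v_i$, contrary to Step 1. Otherwise the walk of one spoke at $a$ is an initial segment of the walk of another, contrary to Step 2. This proves (R3).

Steps 1 and 2 change no signs, so they also apply to a smallest violated unswitched configuration. We have proved the following.

**Proposition 3.1.** *Let $z$ satisfy the basic inequalities. If $z$ violates (1) for some configuration, then it does so for a reduced one. If it violates (1) for an unswitched configuration, then it does so for an unswitched one with $\varphi$ injective.*

Now take a reduced configuration and a subgraph $W'$ of $W_q$. Let $H_j$ be formed by the edges of $G^\pm$ that the walks of $W'$ use at least $j$ times. These graphs are nested, so there is a forest $T$ that meets every $H_j$ in a maximal forest. Exactly $\sum_jc(H_j)$ steps lie outside $T$. By (R3), the edges of $W'$ whose walks lie in $T$ form a forest, so at least $c(W')$ walks leave $T$. This gives the next result.

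**Proposition 3.2.** *In a reduced configuration, $\sum_jc(H_j)\ge c(W')$. In particular, $\sum_jc(H_j)\ge2q$ when $W'=W_q$.*

## 4. Upper bounds

Let $F$ be a fixed graph and $D$ a nonempty set of safe edges of $F$. Suppose the inequalities of our class on $F$ imply $\sum(w_e:e\in D)\ge\beta|D|$. Sum this over all embeddings of $F$ in $G$. By Proposition 2.2, whp every feasible point has $\sum(w_e:e\in E)\ge(\beta-o(1))m$. So the bound is at most $(1-\beta+o(1))m$.

By (2), all edges of $F$ are safe if $e(J)>Lc(J)+1$ for every connected subgraph $J$ that has a cycle. It is enough to check subgraphs of minimum degree at least two. The cycle of length $\ell$ gives $\beta=1/\ell$ for all four bounds.

Next consider the subdivisions of $K_5$ in Table 2, with branch vertices $1,\dots,5$ and all steps positive. The first and third are unswitched, and the second has $\sigma=-1$ exactly on $\{1,2\}$. In each case $\beta=4/e(F)$. To check the second column, note that a subgraph of $K_5$ with $c=1,\dots,6$ has at least $3,5,6,8,9,10$ edges, respectively.

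**Table 2.** Subdivisions of $K_5$.

| Path lengths | Least $e(J)$ for $c(J)=1,\dots,6$ | Safe for | $\beta$ |
|---|---|---|---|
| 1 between $\{1,2\}$ and $\{3,4,5\}$; otherwise 3 | 4, 6, 9, 12, 15, 18 | $L<5/2$ | 2/9 |
| 1 on 12, 34, 35; 3 on 45; otherwise 2 | 5, 8, 10, 13, 15, 18 | $L<14/5$ | 2/9 |
| 1 on 12, 34; otherwise 3 | 7, 11, 14, 20, 23, 26 | $L<25/6$ | 2/13 |

These three ranges are $\gamma<3/5$, $\gamma<9/14$ and $\gamma<19/25$.

For the entry $10/13$, subdivide every spoke of $W_5$ once, take all steps positive, and let $\sigma=-1$ exactly on $\{a,b\}$. This gives $\beta=6/26$. Let a connected subgraph $J$ of minimum degree at least two have $t$ hub vertices, $s$ rim vertices, $k$ spokes, $\rho$ rim edges and $\eta$ hub edges. Then $e(J)\ge\frac52c(J)+1$ is equivalent to

$$k+3\rho+3\eta+7\le5s+5t.$$

This holds because $k\le ts$ and $\rho\le s$, while $\eta=0$ unless $t=2$, $s\ge2$ if $t=1$, and $s=5$ if $t=0$. So all edges are safe for $\gamma<3/5$.

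The entries $3/5$, $33/50$ and $333/500$ remain. Let $\gamma<3/8$ and write $w_e=1/3+u_e$. A *gadget* on an edge $xt$ consists of a $K_4$ on new vertices $y,s_1,s_2,s_3$ and the edges $ty,xs_1,xs_2,xs_3$. Take $K_5$ on $\{x,y,s_1,s_2,s_3\}$, and replace $xy$ by a negative step on $xt$ and a positive step on $ty$. Then (1) says that $u_{xt}$ is at most the sum of $u$ over the ten edges of the gadget.

Let $F_0=K_5$ and $D_0=E(F_0)$. Obtain $F_j$ from $F_{j-1}$ by placing a gadget on every edge of $D_{j-1}$, and let $D_j$ be the set of $10^{j+1}$ new edges. Then

$$\sum(u_e:e\in D_j)\ge\sum(u_e:e\in D_0)\ge2/3,$$

so $\beta=1/3+1/(15\cdot10^j)$. We claim that the edges of $D_j$ are safe if

$$5-10\gamma+j(4-10\gamma)>2-\gamma. \tag{4}$$

For $j=0,1,2$, condition (4) reads $\gamma<1/3$, $\gamma<7/19$ and $\gamma<11/29$. Since $11/29>3/8$, the claim gives the three entries.

Let $J$ be an induced subgraph with at least three vertices that contains $e\in D_j$. Split $f(J)$ into contributions of $F_0$ and of the gadgets, each owning the vertices and edges that it introduced. Call a gadget *full* if $J$ contains its ten edges. A full gadget contributes $4-10\gamma>0$. Any other gadget with $1,2,3,4$ vertices in $J$ owns at most $1,3,6,9$ edges of $J$. It therefore contributes at least $1-\gamma$, with equality only for a single vertex.

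Let $Z_0=F_0,Z_1,\dots,Z_j$ be the chain in which $Z_j$ owns $e$ and each gadget is placed on an edge of its predecessor. Let $Z_i$ be the first member that meets $J$, say in $s$ vertices. It contributes $f(K_s)\ge1$, with equality only for $s=1$. If a later member meets $J$ without being full, then $f(J)>2-\gamma$, because $v(J)\ge3$.

Otherwise $Z_{i+1},\dots,Z_j$ are all full and $s\ge2$, since a full gadget forces the edge on which it is placed into $J$. If $s\le4$, then $f(K_s)\ge2-\gamma$ with equality only for $s=2$, and again $f(J)>2-\gamma$. If $s=5$, then $i=0$ and (4) applies. This proves the claim, and with it all the upper bounds in Table 1.

## 5. Lower bounds

Let $1-\beta$ be an entry of Table 1. Fix $0<\varepsilon<1$ and an integer $K\ge\max\{\ell,2/(\varepsilon\beta)\}$. Call a configuration *relevant* if it has at most $K$ steps and is

* a copy of $W_q$, in the case of $U_{\rm bw}$;
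* unswitched with $\varphi$ injective, in the case of $U_{\rm gen}$;
* reduced, in the case of $U_{\rm sw}$.

It suffices to find, whp, a point $z$ that satisfies the basic and the relevant inequalities, has $\beta\le w_e\le1/2$ on all edges, and has $w_e=\beta$ on all but $o(m)$ edges.

Indeed, let $z'=(1-\varepsilon)z+\varepsilon\cdot\frac12\mathbf 1$, and note that $\frac12\mathbf 1\in P_G^C$. If $z'$ is infeasible, then by Proposition 3.1 it violates a configuration of the listed kind, possibly with more than $K$ steps. This configuration has at least $3q+1$ steps, so (F2) gives

$$(1-\varepsilon)q+\varepsilon(3q+1)/2<q+1.$$

Hence $q+1<2/\varepsilon$. Every step costs at least $\beta$, so there are at most $K$ steps after all. But then both $z$ and $\frac12\mathbf 1$ satisfy the inequality, a contradiction. Thus $z'$ is feasible, and we may let $\varepsilon\to0$.

Call an edge *rare* if it lies in a connected subgraph $J$ with $e(J)\le K$ and $e(J)<Lc(J)+1$. Otherwise call it *typical*. By (2), whp there are $o(m)$ rare edges.

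**Case 1: $\gamma<1/2$.** We take $w_e=1/3+u_e$ with $0\le u_e\le1/15$. Every step costs at least $1/3$, so the cycle inequalities hold, and $u=0$ settles $U_{\rm cyc}$.

Negative steps cost at least $3/5$. So a violated relevant configuration has at most $3q+2$ steps, of which at most two are negative. It therefore has at most three even walks. By (F1) and 4-edge-connectivity it has none, so it is unswitched and $\varphi$ is injective. Two types remain.

* **(I)** A copy of $W_q$. Here (1) says $\sum u_e\ge2/3$.
* **(II)** A copy of $W_q-xy$, with a negative step on $xt$ and a positive step on $ty$. Here (1) says that $u_{xt}$ is at most the sum of $u$ over the $3q+1\ge10$ positive steps.

For $\gamma<1/3$, take $u=1/15$ everywhere. Now let $\gamma>1/3$, so that $f(W_q)\le5-10\gamma<2-\gamma$. The set $E_0$ of edges that lie in bicycle wheels with at most $K$ edges then has size $o(m)$. Put $u=1/15$ on $E_0$, which satisfies (I). Taking $u=0$ elsewhere settles $U_{\rm bw}$. Taking $u=1/150$ elsewhere also satisfies (II), and gives $33/50$.

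For $7/19<\gamma<3/8$, let $E_1$ consist of the edges used by relevant configurations of type (II) with $xt\in E_0$. Put $u=1/150$ on $E_1\setminus E_0$ and $u=1/1500$ outside $E_0\cup E_1$. Then (II) holds. This gives $333/500$, provided $|E_1|=o(m)$.

To see this, let $X$ be a wheel with at most $K$ edges that contains $xt$. Let $Y$ be the graph used by the configuration, and let $k$ vertices of $W_q-xy$ lie outside $X$. We claim that $f(X\cup Y)-f(X)\le4-10\gamma$. This is clear if $k=0$. If $k=q+1$, there are $3q+1$ new edges, and $q+1-\gamma(3q+1)\le4-10\gamma$.

Let $1\le k\le q$. Since $W_q-ab$ is planar, any $s\ge2$ vertices of $W_q$ span at most $3s-5$ edges. So there are at least $3k-1$ new edges, and

$$k-\gamma(3k-1)\le1-2\gamma\le4-10\gamma.$$

Hence $f(X\cup Y)\le9-20\gamma<2-\gamma$, and whp $|E_1|=o(m)$.

For $3/8<\gamma<1/2$, we have $f(W_q-xy)\le5-9\gamma<2-\gamma$. So $u=1/15$ on rare edges and $u=0$ on typical edges satisfies (I) and (II). This finishes Case 1.

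In the remaining cases $\gamma>1/2$, so $\ell\ge5$ and $\beta\ge1/\ell$. We put $w=\beta$ on typical edges, and give the rare edges a value in $[1/3,1/2]$. The cycle inequalities then hold for the following reasons.

* A cycle with at most $\ell-2$ edges has only rare edges.
* An odd closed walk with $\ell-1$ steps has a negative step, so it costs at least $(\ell-2)/\ell+1/2\ge1$.
* A longer walk costs at least $\ell\beta\ge1$.

Every edge of a bicycle wheel lies in a triangle and so is rare. Taking $w=1/2$ on rare edges therefore settles $U_{\rm cyc}$ and $U_{\rm bw}$.

**Case 2: $U_{\rm gen}$ for $1/2<\gamma<3/4$.** Here $\beta=2/9$ if $\gamma<3/5$, and $\beta=1/5$ if $\gamma>3/5$. Put $w=2\beta$ on rare edges.

In a relevant configuration, give an edge of $W_q$ *weight* 1 if its walk is a single step on a typical edge, weight 2 if it is a single step on a rare edge, and weight 3 otherwise. Each walk costs at least $\beta$ times its weight. So we must show that the total weight $\Lambda$ is at least $(q+1)/\beta$.

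Call the edges of weight at most 2 *short*. As $\varphi$ is injective, they form a subgraph of $G$. A triangle of short edges has weights $2,2,2$. Hence every triangle weighs at least 5, with equality only for weights $1,1,3$.

Let $A_i,B_i,R_i,h$ be the weights of $av_i,bv_i,v_iv_{i+1},ab$. Let $X$ be the total excess of the side triangles over 5. Then

$$\Lambda=5q+h+X/2,\qquad |A_i-B_i|\le X/2. \tag{5}$$

The second relation holds because $2(A_i-B_i)$ is an alternating sum, around the odd rim, of the differences between the two side triangles on a rim edge.

First let $\beta=2/9$. For $q\ge7$, (5) suffices. For $q=5$, the only bad case is $h=1$ and $X=0$. Then $A_i=B_i=1$ for some $i$, and the triangle $abv_i$ weighs 3, which is impossible. For $q=3$, the ten triangles give $3\Lambda\ge50$. If some edge has weight 2, they give $3\Lambda\ge53$, and otherwise $\Lambda$ is even. Either way $\Lambda\ge18$.

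Now let $\beta=1/5$, so that $L>5/2$. Then a $K_{2,3}$ of short edges also has all weights 2. Suppose $\Lambda\le5q+4$. If $q=3$, we choose a lightest edge as the hub edge, so that $h=1$.

Assume $h=3$. Then $q\ge5$, $X\le2$ and $|A_i-B_i|\le1$. At most two rim vertices have two short spokes, since three would form a $K_{2,3}$ with $a,b$ and force $X\ge4$. So two consecutive rim vertices each have one spoke of weight 3 and one of weight at least 2. The two side triangles on their rim edge have total excess at least 2. If equality holds, one of these spokes has weight 2, and its other side triangle has positive excess. Thus $X\ge3$, a contradiction.

Assume $h\le2$. The triangles $abv_i$ give $A_i+B_i\ge4$, so all terms are nonnegative in

$$\sum_i(A_i+B_i-4)+\sum_i(R_i-1)+(h-1)=\Lambda-5q-1\le3. \tag{6}$$

A *break* is a rim edge of weight 3 or a rim vertex with no short spoke. A break contributes 2 to (6), so there is at most one.

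Consider a two-edge rim path $xyt$ without a break. If two consecutive vertices of it have short spokes to the same hub vertex, we get a short triangle. Otherwise we may assume that $ax$, $by$ and $at$ are short, and we get a short $K_{2,3}$ with parts $\{a,y\}$ and $\{x,t,b\}$. In both cases an edge of the path and a spoke at the path have weight 2. The rim edge contributes 1 to (6). The spoke, say at $v_i$, forces $A_i+B_i=5$ or $h=2$, which contributes another 1.

If there is no break, at least three rim edges have weight 2. For $q\ge5$ this follows from the last paragraph, and for $q=3$ the rim is a short triangle. Together with a spoke, these edges contribute at least 4. If there is one break and some two-edge rim path avoids it, the total is at least $2+2$. Otherwise $q=3$, the break is a vertex and the rim is a short triangle, so the total is at least $2+3$. Each possibility contradicts (6).

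In the last two cases we put $w=1/2$ on rare edges, and suppose that a relevant reduced configuration is violated. Let it have $N$ steps. Call a step *special* if it is negative or lies on a rare edge, and let there be $r$ of these. A special step costs at least $1/2$, so not all steps are special. Hence the connected subgraph $H$ of $G$ used by the walks contains a typical edge. By Proposition 2.1, $H$ has a $K_5$ minor. So $c(H)\ge6$ and

$$N\ge e(H)\ge6L+1. \tag{7}$$

**Case 3: $U_{\rm sw}$ for $1/2<\gamma<3/5$.** Here $\beta=3/13$. Each triangle of $W_q$ has at least three steps. If it has three, they lie on rare edges, and if it has four, one is negative. So each triangle costs at least $5\beta$. The total cost is then at least $(5q+1)\beta$, which is at least $q+1$ for $q\ge5$.

For $q=3$, violation gives $3N+\frac72r<52$. By (7) we have $N\ge14$, so $r\le2$ and no triangle has three steps. Let $r'\le r$ count the negative steps. Summing over the ten triangles gives $3N\ge50-3r'$, and $N-r'$ is even by (F1). For $r'=0,1,2$ we get $N\ge18,17,16$, respectively. Each contradicts $3N+\frac72r<52$.

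**Case 4: $U_{\rm sw}$ for $\gamma>3/5$.** The last five rows of Table 1 have $L>\lambda$, where, in order,

$$(\lambda,\beta)=(\tfrac52,\tfrac29),\quad(\tfrac{14}5,\tfrac15),\quad(4,\tfrac2{13}),\quad(\tfrac{25}6,\tfrac17),\quad(\tfrac{2\ell}3,\tfrac1\ell).$$

In each row, $\theta=\lambda\beta$ lies in $[5/9,2/3]$.

First let $q\ge5$, and take the graphs $H_j$ of Proposition 3.2 for $W'=W_q$. If $r=0$, every component of every $H_j$ consists of positive copies of typical edges. Thus

$$N=\sum_je(H_j)\ge2qL+1>2q\lambda+1.$$

As $N$ is an integer and $q\ge5$, this gives $N\beta\ge q+1$ in all five rows.

Let $r\ge1$, and let $Q$ be a component of some $H_j$. Suppose its underlying subgraph $J$ of $G$ has $e$ edges, of which $g$ appear in $Q$ with both signs. Write $c=c(J)$, so that $c(Q)=c+g$. The two copies of an edge cost 1 together. If $J$ has a typical edge, then $e\ge\lambda c+1$, and $Q$ costs at least

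$$\beta e+(1-\beta)g\ge\theta c(Q)+\beta.$$

This applies to $Q=H_1$, where a special step adds a further $1/2-\beta$ or, if its edge appears with both signs, $1-\beta-\theta$. So $H_1$ costs at least $\theta c(H_1)+1-\theta$.

Suppose instead that $J$ has only rare edges. A simple graph with $v$ vertices and at least $2v-1$ edges has $v\ge5$, and so has $f<0$. Whp $G$ contains no such graph with at most $K$ edges. Hence $c\le e/2$, and $Q$ costs

$$(e+g)/2\ge\tfrac23(c+g)\ge\theta c(Q).$$

Summing over all components and using Proposition 3.2, the total cost is at least $(2q-1)\theta+1\ge q+1$. So no violation has $q\ge5$.

Now let $q=3$. By (7), $N$ is at least $17,18,26,27,4\ell$ in the five rows. If $r=0$, then $N$ is even and the cost is $N\beta$. If $r\ge1$, the cost is at least $(N-r)\beta+r/2$. So the cost is at least 4 unless $\beta=1/5$, $N=18$ and $r\le1$.

In that case, (7) shows that no edge of $G$ is used twice, and (F1) shows that all steps are positive. A cut of $K_5$ has at most six edges, so at most six walks have even length. Hence some walk has at least three steps. The other nine walks form a connected graph $J$ with $e(J)\le15$, and $c(J)\ge5$ by Proposition 3.2. Since $15<5L+1$, all edges of $J$ are rare, contrary to $r\le1$.

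The remaining entries for $U_{\rm gen}$ follow from $U_{\rm gen}\ge U_{\rm sw}$. Together with Section 4, this proves our main result.

**Theorem 5.1.** *Let $\gamma$ be a fixed number in one of the intervals of Table 1, and let $G=G(n,p)$ with $p=n^{-\gamma+o(1)}$. Then $U_{\rm cyc}/m$, $U_{\rm bw}/m$, $U_{\rm gen}/m$ and $U_{\rm sw}/m$ converge in probability to the values in the table.*

## 6. Remarks

Every constant density falls in the first row of Table 1. So the small effect reported in [3] for densities up to 0.6 does not persist for large $n$ under exact separation.

For $1/3<\gamma<3/8$, the gain comes from a negligible part of the graph. Only $o(m)$ edges lie in copies of $K_5$, but negative steps carry their constraints to all the other edges. If $E_0$ is deleted, then $u=0$ satisfies every relevant inequality in Case 1. Thus, for any fixed $\varepsilon>0$, whp deleting $o(m)$ edges takes $U_{\rm gen}$ from at most $(333/500+o(1))m$ to at least $(2/3-\varepsilon)m$.

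The double cover in Section 3 is the device that Barahona and Mahjoub [2] use to separate cycle inequalities. Averaging over copies of a small graph appears in [1,6]. O'Donnell and Schramm [5] show that, at any polynomial average degree, a sufficiently high constant level of the Sherali–Adams hierarchy brings the bound on a random graph arbitrarily close to $m/2$. In contrast, bicycle wheels of all sizes give no first-order gain in the intervals of Table 1 beyond $19/25$.

Theorem 5.1 concerns unit weights and, as in [3], variables on the edges of $G$ only. We have not determined the behaviour at the positive endpoints of the intervals. It would also be interesting to know whether there is a $\gamma_0<1$ beyond which no valid inequalities of bounded support improve the leading term of the cycle bound.

## References

[1] D. Avis, J. Umemoto, Stronger linear programming relaxations of max-cut, Math. Program. 97 (2003) 451–469.

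[2] F. Barahona, A.R. Mahjoub, On the cut polytope, Math. Program. 36 (1986) 157–173.

[3] E. Cheng, Separating subdivision of bicycle wheel inequalities over cut polytopes, Oper. Res. Lett. 23 (1998) 13–19.

[4] A.M.H. Gerards, Testing the odd bicycle wheel inequalities for the bipartite subgraph polytope, Math. Oper. Res. 10 (1985) 359–360.

[5] R. O'Donnell, T. Schramm, Sherali–Adams strikes back, arXiv:1812.09967.

[6] S. Poljak, Zs. Tuza, The expected relative error of the polyhedral approximation of the max-cut problem, Oper. Res. Lett. 16 (1994) 191–198.

[7] M. Šileikis, L. Warnke, Counting extensions revisited, arXiv:1911.03012.

[8] J. Spencer, Counting extensions, J. Combin. Theory Ser. A 55 (1990) 247–255.
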